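# Exact Calibration and Learning: Optimal Query and Rollout Rates for LLM Distillation without Target-Domain Reward Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled large language model (LLM) can inherit its teacher's bias, and the rewards needed to correct it may exist only on source prompts. Hu, Zhang and Simchi-Levi showed that a linear-softmax student can still approach the best student for the target prompts. With $T$ source reward queries and $N\asymp T^2$ target rollouts, they obtain return gap $O(N^{-1/8})$ and oracle-policy KL $O(N^{-1/(8p)})$, where $p\ge1$ is a Łojasiewicz exponent. We propose Exact Calibration and Learning (ExCaL). Under the same assumptions, it recovers the $D$-dimensional calibration parameter exactly from $2D$ reward queries and improves the two rates to $\widetilde O(N^{-p/(2p-1)})$ and $\widetilde O(N^{-1/(2p-1)})$. Without a unique oracle, its return gap is $\widetilde O(N^{-1/2})$. We prove that the count $2D$ is optimal, as are the exponent $1/2$ and, for every integer $p$, the other two exponents. A stable variant tolerates an inexact verifier.

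## 1 Introduction

Distillation passes the behavior of a large language model to a cheaper student (Hinton et al., 2015), and it can pass on the teacher's mistakes too (Lukasik et al., 2022). Rewards can correct these mistakes. However, a trusted verifier may cover only source prompts that differ from the target prompts on which the student will be used.

Hu, Zhang and Simchi-Levi (2026), cited below as HZS, formalize this problem for autoregressive linear-softmax policies. Their benchmark is the oracle student, which maximizes the regularized target return within a possibly misspecified class. Their algorithm, IterCaL, uses $T$ reward queries and $N=3T(T+3)/2$ target rollouts. Their main theorem bounds its expected return gap by $O(T^{-1/4})$ and its expected KL to the oracle by $O(T^{-1/(4p)})$. The constants are not explicit, and they contain factors exponential in the student dimension and in the inverse regularization strength.

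We know of no later improvement of this theorem. The closest later result, by Liu, Wei and Zimmert (2026), competes with a multiple of the best student's distillation cost. It therefore does not give a vanishing gap for a misspecified student. This leaves the following question.

> *How many source rewards and target rollouts does it take to learn the oracle student?*

**Our contribution.** We propose Exact Calibration and Learning (ExCaL) and prove matching lower bounds.

| | HZS | ExCaL | Minimax lower bound |
|---|---|---|---|
| Reward queries for return gap $\epsilon\to0$ | $O(\epsilon^{-4})$ | $2D$ | $2D$ |
| Return gap | $O(N^{-1/8})$ | $\widetilde O(N^{-p/(2p-1)})$ | $\Omega(N^{-p/(2p-1)})$, integer $p$ |
| Oracle-policy KL | $O(N^{-1/(8p)})$ | $\widetilde O(N^{-1/(2p-1)})$ | $\Omega(N^{-1/(2p-1)})$, integer $p$ |
| Return gap without uniqueness | not covered | $\widetilde O(N^{-1/2})$ | $\Omega(N^{-1/2})$ |

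We also determine how the rollout cost grows with the horizon $H$ and the student dimension $d$. For parameters in the unit ball, the governing factor is $\exp\{\Theta(d\log(1+\sqrt H/d))\}$. Finally, we allow errors in the verifier and in source realizability, and we reduce the error floor caused by target misspecification.

**Paper structure.** Section 2 recalls the model, and Section 3 describes ExCaL. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses their limits. Appendix A credits earlier ideas, and Appendices B–E contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Lambda^2=v^\top\Lambda v$. The vectors $e_i$ form the standard basis. The symbol $\widetilde O$ hides logarithmic factors.

## 2 Model setup

We use the model of HZS. An answer to a prompt $x$ is a token sequence $a=a_{1:H}$, with shorter answers padded. At a prefix $s=(x,a_{1:h-1})$, $h\le H$, the next token lies in a finite nonempty set $\mathcal B(s)$. We write $sc$ for $s$ followed by the token $c$.

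The source prompts $x_1,\dots,x_n$ and target prompts $\widetilde x_1,\dots,\widetilde x_m$ are fixed. The reward $R(x,a)\in[0,1]$ is deterministic and can be queried only at source prompts. The reference policy $\pi_{\rm pre}$ is positive on legal tokens.

Features $\phi(s,c)\in\mathbb R^D$ and $\phi_{\rm stu}(s,c)\in\mathbb R^d$, of norm at most one, define
$$
\pi_w(c\mid s)\propto e^{w^\top\phi(s,c)},\qquad
\pi_{{\rm stu},\theta}(c\mid s)\propto e^{\theta^\top\phi_{\rm stu}(s,c)},\qquad c\in\mathcal B(s).
$$
The calibration set $W\subseteq\{w:\|w\|\le B\}$ is compact and convex. The student set is $\Theta=\{\theta:\|\theta\|\le B\}$. The teacher is $\pi_{w_{\rm tea}}$ for a given $w_{\rm tea}\in W$.

For $\lambda>0$, the regularized target return is
$$
J(\theta)=\frac1m\sum_{j=1}^m\mathbb E_{a\sim\pi_{{\rm stu},\theta}(\cdot\mid\widetilde x_j)}
\left[R(\widetilde x_j,a)-\lambda\log\frac{\pi_{{\rm stu},\theta}(a\mid\widetilde x_j)}{\pi_{\rm pre}(a\mid\widetilde x_j)}\right].
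$$
The optimal unrestricted policy is the Gibbs law $\pi^\star(a\mid x)=\pi_{\rm pre}(a\mid x)e^{R(x,a)/\lambda}/Z(x)$. A reward query therefore reveals
$$
\ell(x,a):=\log\pi_{\rm pre}(a\mid x)+R(x,a)/\lambda=\log\pi^\star(a\mid x)+\log Z(x).\tag{1}
$$

Let $\mathcal Y$ be the finite set of pairs $y=(j,a)$ with $a$ a feasible answer to $\widetilde x_j$. Put $P_\theta(j,a)=\pi_{{\rm stu},\theta}(a\mid\widetilde x_j)/m$, and define $Q_w$ and $Q^\star$ in the same way from $\pi_w$ and $\pi^\star$. Substituting (1) into $J$ gives
$$
J(\theta)=\text{const}-\lambda\,{\rm KL}(P_\theta\|Q^\star).\tag{2}
$$
Fix an oracle student $\theta^\dagger\in\arg\max_\Theta J$. The two errors and the distillation cost are
$$
\Delta(\theta)=J(\theta^\dagger)-J(\theta),\qquad
\mathcal K(\theta)={\rm KL}(P_\theta\|P_{\theta^\dagger}),\qquad
C_w(\theta)=\lambda\,{\rm KL}(P_\theta\|Q_w).
$$

A *seed* $(s,z)$ is drawn as follows. Choose a source prompt $x$ and a position $h$ uniformly, and let the teacher generate $a_{1:h}$. Set $s=(x,a_{1:h-1})$, draw $b$ uniformly from $\mathcal B(s)$, and set $z=\phi(s,a_h)-\phi(s,b)$. Drawing a seed uses no reward query. The three assumptions of HZS are the following.

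**Assumption 1 (Realizability).** Some $w^\star\in W$ satisfies $\pi^\star=\pi_{w^\star}$ at all source and target prefixes.

**Assumption 2 (Uniqueness).** The maximizer $\theta^\dagger$ is unique.

**Assumption 3 (Identification).** The seeds satisfy $\mu:=\lambda_{\min}(\mathbb E[zz^\top])>0$.

HZS (Appendix C) prove that Assumptions 1 and 2 imply, for some $\alpha>0$ and $p\ge1$,
$$
\Delta(\theta)\ge\alpha\,\mathcal K(\theta)^p\qquad\text{for all }\theta\in\Theta.\tag{3}
$$
This $p$ is the exponent in their main theorem.

**Access model.** As in HZS, we count source reward queries and target rollouts. A rollout produces one answer and exposes the features and reference probabilities of the legal tokens at its prefixes. The likelihood of that answer can then be evaluated at any parameter. The learner obtains target features only through rollouts.

## 3 Algorithm

ExCaL first calibrates the teacher and then fits the student.

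The first stage keeps a subspace $V\subseteq\mathbb R^D$ of known directions and a vector $w$ with $w-w^\star\perp V$. Call a prefix $s$ *resolved* if $\phi(s,c)-\phi(s,c')\in V$ for all legal $c,c'$. At a resolved prefix, $\pi_w$ already equals $\pi^\star$.

Consider two answers $a^1,a^0$ to $x$ that share the prefix $s$, continue with tokens $c_1,c_0$, and end with completions $b^1,b^0$. Define
$$
Y=\bigl[\ell(x,a^1)-\log\pi_w(b^1\mid sc_1)\bigr]-\bigl[\ell(x,a^0)-\log\pi_w(b^0\mid sc_0)\bigr].\tag{4}
$$
If all prefixes after $s$ on both answers are resolved, then $Y$ is an exact linear measurement of $w^\star$. Otherwise we move the branching point to a later unresolved prefix. This search costs no reward queries.

The second stage samples from one mixture that covers every student. Set
$$
r=\frac{B\sqrt H}{d},\qquad \sigma^2=\frac{d\,r(2+r)}H,\qquad
\nu(y)=\mathbb E_{\vartheta\sim\mathcal N(0,\sigma^2I_d)}P_\vartheta(y).
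$$

**Algorithm 1: Exact Calibration and Learning (ExCaL)**

*Teacher calibration.* Start from $V=\{0\}$ and $w=0$. Repeat Steps 1–4 $D$ times, and call the final vector $\widehat w$.

1. Draw seeds until the seed prefix $s$ is unresolved.
2. Choose legal $c_1,c_0$ with $z:=\phi(s,c_1)-\phi(s,c_0)\notin V$. Complete $sc_1$ and $sc_0$ with the teacher.
3. If either answer has an unresolved prefix longer than $s$, replace $s$ by that prefix and return to Step 2.
4. Query the two rewards and compute $Y$ from (4). Let $u$ be the component of $z$ orthogonal to $V$. Set $w\gets w+(Y-z^\top w)u/\|u\|^2$ and $V\gets V+\mathbb Rz$.

*Student learning.*

5. Draw $y_1,\dots,y_N$ independently from $\nu$. Each draw is one student rollout, on a uniform target prompt, with a fresh Gaussian parameter.
6. Form
$$
\widehat C(\theta)=\frac1N\sum_{i=1}^Nf_\theta(y_i),\qquad
f_\theta(y)=\lambda\frac{P_\theta(y)}{\nu(y)}\left(\log\frac{P_\theta(y)}{Q_{\widehat w}(y)}-1\right).
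$$
If the distinct samples have total $\nu$-mass one, use the exact sum $\widehat C(\theta)=\sum_y\nu(y)f_\theta(y)$ instead.
7. Return the lexicographically first $\widehat\theta\in\arg\min_\Theta\widehat C$.

## 4 Theoretical guarantee

Define
$$
L=4\lambda BH,\qquad
\Gamma=d\log\Bigl(1+\frac{B\sqrt H}d\Bigr),\qquad
S=e^{5\Gamma/4},\qquad
\epsilon_N=\frac{2Sd\log(3+4BHN)}N.
$$
Note that $\Gamma\le B\sqrt H$ in every dimension.

**Theorem 1.** *Under Assumptions 1 and 3, Algorithm 1 satisfies the following for every $N\ge1$.*

*(a) It makes $2D$ reward queries and finds $\widehat w=w^\star$ almost surely. It generates at most $2DH$ source completions and, in expectation, at most $4(1+\log D)/\mu$ seeds.*

*(b) Its return gap satisfies $\mathbb E\Delta(\widehat\theta)\le4L\sqrt{\epsilon_N}$.*

*(c) If (3) holds, as it does under Assumption 2, then*
$$
\mathbb E\Delta(\widehat\theta)\le\alpha\left(\frac{16L^2\epsilon_N}{\alpha^2}\right)^{\frac p{2p-1}}+8L\epsilon_N,
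\qquad
\mathbb E\mathcal K(\widehat\theta)\le\left(\frac{16L^2\epsilon_N}{\alpha^2}\right)^{\frac1{2p-1}}+\left(\frac{8L\epsilon_N}\alpha\right)^{\frac1p}.
$$

*(d) The output is exactly an oracle student with probability at least $1-|\mathcal Y|e^{-N\min_y\nu(y)}$.*

The algorithm does not need to know $\alpha$, $p$ or $\mu$. At IterCaL's rollout budget $N\asymp T^2$, part (c) replaces the rates $T^{-1/4}$ and $T^{-1/(4p)}$ by $\widetilde O(T^{-2p/(2p-1)})$ and $\widetilde O(T^{-2/(2p-1)})$. No sharper analysis of IterCaL could achieve this: on a family with $p=1$, HZS (Appendix F) show that its expected KL is of exact order $1/T$.

If constants may depend on the whole model, as they do in HZS, part (d) makes both errors exponentially small in $N$ under Assumption 2. However, that bound takes effect only when $N$ exceeds the number of prompt–answer pairs. Parts (b) and (c) are the useful ones before that point. For given $\alpha$ and $p$, they do not depend on the number of prompts or on the vocabulary.

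**Approximate calibration transfer.** Part (a) relies on exact values of $\ell$. We now replace Assumption 1 by two weaker conditions. Let $\widetilde\ell$ be the value of (1) computed from the verifier's output. Suppose that some $w^\star\in W$ and constants $\chi(x)$ satisfy
$$
\bigl|\widetilde\ell(x,a)-\log\pi_{w^\star}(a\mid x)-\chi(x)\bigr|\le\zeta\quad\text{on source answers},\tag{5}
$$
$$
\bigl|\log\pi^\star(c\mid s)-\log\pi_{w^\star}(c\mid s)\bigr|\le\delta\quad\text{at target prefixes}.\tag{6}
$$
Condition (5) covers both source misspecification and adversarial verifier errors of size $\lambda\zeta$. HZS treat the case $\zeta=0$.

**Proposition 2.** *Suppose Assumption 3 and (5) hold, with $\mu$ and $\zeta$ known and $0<\zeta\le1/(13HD)$. Algorithm 2 in Appendix C makes at most $1600HD^2\log_2(1+B/\zeta)$ reward queries and almost surely returns $\widehat w$ with*
$$
\|\widehat w\|\le B,\qquad\|\widehat w-w^\star\|\le15\zeta\sqrt{D/\mu}.
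$$

**Corollary 3.** *Suppose Assumption 3, (5) and (6) hold with $\zeta\le1/(13HD)$. Calibrate by Algorithm 1 if $\zeta=0$ and by Algorithm 2 otherwise, and then run Steps 5–7. With $\eta=H\delta+30H\zeta\sqrt{D/\mu}$,*
$$
\mathbb E\Delta(\widehat\theta)\le2L\sqrt{\epsilon_N}+4L\epsilon_N+2\lambda\eta.
$$
*If (3) holds, the bounds of Theorem 1(c) hold with $16L^2\epsilon_N$ replaced by $32(L^2\epsilon_N+\lambda^2\eta^2)$.*

For $\zeta=0$, HZS obtain limiting errors $O(\delta)$ in return and $O(\delta^{1/p})$ in KL. Under (3), Corollary 3 lowers these to $O(\delta^{2p/(2p-1)})$ and $O(\delta^{2/(2p-1)})$.

## 5 Lower Bounds on Reward Queries and Target Rollouts

The lower bounds apply to all adaptive, randomized learners that output a parameter in $\Theta$. They place no limit on computation.

**Proposition 4.** *For all $D$, $B$ and $\lambda$, there are a constant $c>0$ and a finite family of instances satisfying Assumptions 1–3 with the following property. Any learner limited to $2D-1$ reward queries has $\mathbb E\mathcal K\ge c$ and $\mathbb E\Delta\ge\lambda c$ on some member of the family, however many rollouts it uses.*

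**Theorem 5.** *Let $B=D=1$, $\lambda>0$ and $N\ge1$. Consider learners that are told $w^\star$ and use at most $N$ target rollouts.*

*(a) Let $H\ge400^2$ and $d\ge1$. For every learner, some instance satisfying Assumptions 1 and 3 has*
$$
\mathbb E\Delta(\widehat\theta)\ge\frac{\lambda H}{1600}\min\left\{1,\sqrt{\frac{e^{\Gamma/800}}N}\right\}.
$$
*If $d\le\sqrt H/400$, the instance can be chosen to satisfy Assumption 2 as well.*

*(b) Let $p\ge1$ be an integer, $H\ge20p$ and $d=1$. There is $c_p>0$, depending only on $p$, with the following property. For every learner, some instance satisfying Assumptions 1–3, and satisfying (3) with $\alpha=c_p\lambda$, has*
$$
\mathbb E\Delta(\widehat\theta)\ge c_p\lambda N^{-p/(2p-1)},\qquad
\mathbb E\mathcal K(\widehat\theta)\ge c_pN^{-1/(2p-1)}.
$$

The hard instances have two tokens and many more target prompts than rollouts, so they are consistent with Theorem 1(d).

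Take $B=1$, $H\ge400^2$ and $\epsilon<\lambda H/1600$. Theorems 1(b) and 5(a) show that the minimax number of rollouts for return gap $\epsilon$ is
$$
e^{\Theta(\Gamma)}(\lambda H/\epsilon)^2,
$$
up to a factor $\widetilde O(d)$. For $d\ge\sqrt H$, the leading factor is $e^{\Theta(\sqrt H)}$. In particular, Assumptions 1–3 do not permit a guarantee polynomial in both $d$ and $H$.

## 6 Discussion

With an exact verifier, the reward cost of removing teacher bias is $2D$. It does not depend on the accuracy, the horizon or the regularization. The remaining cost is that of locating the best member of a misspecified student class, and Theorem 5 shows that this cost persists after perfect calibration.

Our bounds count queries and rollouts. Step 7 is a global nonconvex minimization, and we do not claim a polynomial running time for it.

If constants may depend on the model, this step can be made cheap. Under Assumptions 1 and 2, HZS (Appendix C) show that keeping the better of an exact projected-gradient step and a uniform draw from $\Theta$ lowers $\Delta$ by at least $\kappa\Delta^2$ in expectation, for a model-dependent $\kappa>0$. Thus $k$ such steps give $\mathbb E\Delta\le1/(\kappa k)$. By the proof of Theorem 1(d), the exact objective is available with probability $1-\epsilon$ after $O(\log(1/\epsilon))$ rollouts. Then $O(1/\epsilon)$ such steps can replace Step 7.

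Some gaps remain. Our rollout bounds differ by a factor $\widetilde O(d)$ and by the constant multiplying $\Gamma$. The rollout lower bounds are proved only for $B=1$, and Theorem 5(b) only for integer $p$.

## Appendix A. Related Work

**Statistical theory of distillation.** The model, the oracle benchmark, inequality (3) and the idea of comparing two tokens at a shared prefix come from HZS. They turn each reward into a randomly accepted binary label, whereas we use its numerical value.

Liu, Wei and Zimmert (2026) study finite student classes $\Pi$ whose likelihood ratios to the teacher are at most $e^{B_\infty}$. They obtain reverse-KL risk $O(B_\infty)$ times the sum of the best risk and $\log|\Pi|/N$. They also show that the multiplier on the best risk is necessary at that estimation rate. Theorems 1 and 5 determine the cost of multiplier one for linear-softmax students.

**Reinforcement learning with linear structure.** Wen and Van Roy (2013) and Du et al. (2020) learn deterministic systems with a linear optimal action-value function from few trajectories. Our move to a later unresolved prefix is modeled on the recursion of Du et al. Here only log-odds are linear and no optimality gap is assumed. Postponing all queries until the search ends gives the optimal count.

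Foster et al. (2025) use resets to learn KL-regularized linear-softmax policies from noisy rewards, with a query count polynomial in the inverse accuracy. They also exploit regularization to limit error propagation, as our Lemma C.6 does. Algorithm 2 combines this idea with the bounding-ellipsoid update of Fogel and Huang (1982) and a greedy form of Maurey's averaging argument.

**Agnostic policy search and fast rates.** Peshkin and Mukherjee (2001) proposed importance sampling from a policy with small log-loss regret, obtaining ratios of order $H^{d/2}$ in fixed dimension. We follow this idea. Lemma C.3 adapts the Gaussian-prior argument of Kakade and Ng (2004).

Jia et al. (2023) characterize agnostic learning with a generative model through the spanning capacity of the policy class. Theorem 5(a) is an analogue for bounded softmax students with a KL objective, and its testing step follows Auer et al. (2002). The exponent $p/(2p-1)$ is familiar from stochastic optimization under growth conditions (Ramdas and Singh, 2012; Liu et al., 2018). Our additions are the variance bound that makes it attainable here and the softmax instances that make it necessary.

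## Appendix B. Mathematical Tools

We use Pinsker's inequality, $\|P-Q\|_1\le\sqrt{2\,{\rm KL}(P\|Q)}$. We also use the fact that a ball of radius $B$ in $\mathbb R^d$ contains a $t$-net with at most $(1+2B/t)^d$ points.

**Lemma B.1** (Hoeffding and Bernstein; Boucheron et al., 2013, Lemma 2.2 and Theorem 2.10).

*(i) If $\mathbb EX=0$ and $X$ lies in an interval of length $\tau$, then $0\le\log\mathbb Ee^X\le\tau^2/8$.*

*(ii) If $X_1,\dots,X_N$ are i.i.d. with $|X_i|\le b$, then with probability at least $1-e^{-u}$,*
$$
\frac1N\sum_iX_i-\mathbb EX_1\le\sqrt{\frac{2u\,\mathbb EX_1^2}N}+\frac{bu}{3N}.
$$

**Lemma B.2** (Poincaré–Miranda; Kulpa, 1997). *Let $g:[0,2]^M\to\mathbb R^M$ be continuous. Suppose that, for every $v$, $g_v(b)\le1$ when $b_v=0$ and $g_v(b)\ge1$ when $b_v=2$. Then $g(b)=(1,\dots,1)$ for some $b$.*

## Appendix C. Proofs in Section 4

We state the supporting lemmas and derive the results of Section 4 from them. Appendix D proves the lemmas.

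**Implementation under the access model.** As written, Steps 1–3 scan the legal tokens at a prefix, which IterCaL avoids. Likelihood queries can replace the scan. For any legal $c$, the equality case of Cauchy–Schwarz shows that
$$
\pi_u(c\mid s)\,\pi_{-u}(c\mid s)=\pi_0(c\mid s)^2
$$
holds exactly when $u^\top\phi(s,\cdot)$ is constant. Testing a basis of $V^\perp$ therefore decides whether $s$ is resolved. At an unresolved prefix, repeated student draws find the pair in Step 2 almost surely.

Step 5 calls students outside $\Theta$, and Step 6 evaluates a Gaussian integral. The proofs use only the inequality $P_\theta\le S\nu$. Taking $\nu=P_0$ avoids both operations and gives the same bounds with $S=e^{2BH}$, by Lemma C.1.

The first lemma collects elementary bounds that also appear in HZS.

**Lemma C.1.** *If $\|w\|,\|\theta\|\le B$, then $|\log(P_\theta/Q_w)|\le4BH$ and $P_\theta\le e^{2BH}P_0$ on $\mathcal Y$. The gradients of $\log P_\theta(y)$ and $\log Q_w(y)$ in their parameters have norm at most $2H$.*

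The next lemma justifies the calibration update.

**Lemma C.2.** *Suppose that $\ell(x,a)-\log\pi_{w^\star}(a\mid x)$ does not depend on $a$ at any source prompt, and that $w-w^\star\perp V$. Then $Y=z^\top w^\star$ in Step 4.*

For the student, we first show that the mixture covers the class.

**Lemma C.3.** *For all $\theta\in\Theta$ and $y\in\mathcal Y$, we have $P_\theta(y)\le S\nu(y)$.*

Coverage gives a deviation bound that shrinks near the oracle. Write $\rho(\theta)=\sqrt{\min\{1,\mathcal K(\theta)\}}$.

**Lemma C.4.** *Fix $\widehat w$ with $\|\widehat w\|\le B$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le\epsilon_N$ such that, for all $\theta\in\Theta$,*
$$
C_{\widehat w}(\theta)-C_{\widehat w}(\theta^\dagger)\le\widehat C(\theta)-\widehat C(\theta^\dagger)+2L\rho(\theta)\sqrt\xi+4L\xi.
$$

Calibration error enters through the same factor $\rho$.

**Lemma C.5.** *Suppose in addition that $|\log(Q^\star/Q_{\widehat w})|\le\eta$ on $\mathcal Y$, and put $A=L\sqrt\xi+\lambda\eta$. Then $\Delta(\widehat\theta)\le2A+4L\xi$. If (3) holds, then*
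$$
\Delta(\widehat\theta)\le\max\left\{\alpha\left(\frac{16A^2}{\alpha^2}\right)^{\frac p{2p-1}},\ 8L\xi\right\}.
$$

**Proof of Theorem 1.** (a) The invariant $w-w^\star\perp V$ holds initially. Each return to Step 2 lengthens $s$, and at position $H$ no longer prefix exists. Each round therefore reaches Step 4 after at most $2H$ completions.

By (1), Assumption 1 and Lemma C.2, $Y=z^\top w^\star$. The update adds a vector orthogonal to $V$. Since $z^\top u=\|u\|^2>0$, it also makes $z^\top w=Y$. Thus the invariant holds for $V+\mathbb Rz$, whose dimension is larger by one. After $D$ rounds and $2D$ queries, $V=\mathbb R^D$ and $w=w^\star$.

To count seeds, let $\Pi$ be the projection onto $V^\perp$, and let $k=\dim V^\perp$. A seed satisfies
$$
\mu k\le\mathbb E\|\Pi z\|^2\le4\,\mathbb P(z\notin V),
$$
and its prefix is unresolved whenever $z\notin V$. The expected number of seeds is therefore at most $\sum_{k=1}^D4/(\mu k)\le4(1+\log D)/\mu$.

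(b) By (a), Lemma C.5 applies with $\eta=0$. Lemma C.1 and (2) give $\Delta\le L$. Hence
$$
\Delta(\widehat\theta)\le L\min\{1,2\sqrt\xi+4\xi\}\le4L\sqrt\xi,
$$
where the last step treats $\sqrt\xi\ge1/4$ and $\sqrt\xi<1/4$ separately. Jensen's inequality gives (b).

(c) Lemma C.5 and (3) give
$$
\mathcal K(\widehat\theta)\le\left(\frac{\Delta(\widehat\theta)}\alpha\right)^{1/p}
\le\max\left\{\left(\frac{16A^2}{\alpha^2}\right)^{\frac1{2p-1}},\left(\frac{8L\xi}\alpha\right)^{\frac1p}\right\}.
$$
Here $A^2=L^2\xi$. Bound the maximum by a sum, both here and in Lemma C.5. All exponents lie in $(0,1]$, so Jensen's inequality gives both claims.

(d) The probability that some $y$ is never sampled is at most $\sum_ye^{-N\nu(y)}$. Otherwise Step 6 uses $\widehat C=C_{w^\star}-\lambda$, whose minimizers maximize $J$ by (2). ∎

We next describe the stable calibration procedure. It replaces $V$ by an ellipsoid $\{v:\|v-w\|_\Lambda\le1\}$ containing $w^\star$. Set
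$$
\tau=10\zeta\sqrt D,\qquad k=400HD,\qquad\beta=\frac1{2D}.
$$
Call a prefix *wide* if some difference of its token features has $\Lambda^{-1}$-norm above $\tau$, and *narrow* otherwise. Put
$$
\psi(s,c)=\phi(s,c)-\sum_b\pi_w(b\mid s)\phi(s,b).
$$

A *balanced batch* from $sc$ consists of $k$ completions, generated one after another and token by token. Let $g$ be the sum of $\psi$ over all tokens generated so far in the batch. At a prefix $s'$, choose a token $c'$ with $g^\top\Lambda^{-1}\psi(s',c')\le0$. Such a token exists because $\psi(s',\cdot)$ has mean zero under $\pi_w$.

**Algorithm 2: Stable calibration**

1. Set $w=0$ and $\Lambda=B^{-2}I$. Draw seeds until their empirical average of $zz^\top$ is at least $\mu I/2$.
2. If all seed prefixes are narrow, return $w$. Otherwise let $s$ be a wide one.
3. Choose $c_1,c_0$ whose feature difference $z$ at $s$ has $\|z\|_{\Lambda^{-1}}>\tau$. Generate balanced batches from $sc_1$ and $sc_0$. If either batch generates a token at a wide prefix, replace $s$ by that prefix and repeat this step.
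4. Pair the two batches and query the $2k$ rewards. Let $\overline Y$ be the average of the $k$ values (4), computed with $\widetilde\ell$.
5. Replace $w$ by the minimizer over $W$ of
$$
q(v)=(1-\beta)\|v-w\|_\Lambda^2+\beta\frac{(z^\top v-\overline Y)^2}{16\zeta^2}.
$$
Then replace $\Lambda$ by $(1-\beta)\Lambda+\beta zz^\top/(16\zeta^2)$ and return to Step 2.

**Lemma C.6.** *Under the hypotheses of Proposition 2, if $\|w^\star-w\|_\Lambda\le1$, then $|\overline Y-z^\top w^\star|\le4\zeta$ in Step 4.*

**Proof of Proposition 2.** Step 1 ends almost surely by the law of large numbers. Step 3 runs at most $H$ times per update.

The invariant $\|w^\star-w\|_\Lambda\le1$ holds initially. If it holds before an update, Lemma C.6 gives $q(w^\star)\le1$. Let $w',\Lambda'$ be the new values. The quadratic $q$ is nonnegative and has Hessian $2\Lambda'$. First-order optimality on the convex set $W$ gives
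$$
\|w^\star-w'\|_{\Lambda'}^2\le q(w^\star)-q(w')\le1,
$$
so the invariant persists.

The matrix determinant lemma and $(1-\beta)^D\ge1/2$ give
$$
\frac{\det\Lambda'}{\det\Lambda}
=(1-\beta)^D\left(1+\frac\beta{1-\beta}\frac{\|z\|_{\Lambda^{-1}}^2}{16\zeta^2}\right)
\ge\frac12\left(1+\frac{100}{32}\right)>2.
$$
Since $\|z\|\le2$, every iterate satisfies $\Lambda\preceq\max\{B^{-2},(2\zeta)^{-2}\}I$. There are therefore at most $2D\log_2(1+B/\zeta)$ updates, each using $800HD$ queries.

At termination, every seed satisfies $|z^\top(w-w^\star)|\le\tau$. Averaging the squares gives $\mu\|w-w^\star\|^2/2\le100D\zeta^2$, which implies the stated error bound. Finally, $w\in W\cup\{0\}$, so $\|w\|\le B$. ∎

**Proof of Corollary 3.** If $\zeta=0$, the proof of Theorem 1(a) applies to $\widetilde\ell$ and gives $\widehat w=w^\star$. Otherwise Proposition 2 applies. In both cases, (6) and Lemma C.1 give
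$$
|\log(Q^\star/Q_{\widehat w})|\le H\delta+2H\|\widehat w-w^\star\|\le\eta.
$$
Condition on $\widehat w$, which is independent of the target samples, and apply Lemma C.5. Use $A^2\le2(L^2\xi+\lambda^2\eta^2)$ and Jensen's inequality as in the proof of Theorem 1. ∎

## Appendix D. Proofs of the Supporting Lemmas

**Proof of Lemma C.1.** All logits lie in $[-B,B]$. Every token probability therefore lies between $e^{-2B}/|\mathcal B(s)|$ and $e^{2B}/|\mathcal B(s)|$. The gradient of a token log-probability is a feature minus a mean of features, so its norm is at most two. Multiplying or summing over the $H$ positions gives the claims. ∎

**Proof of Lemma C.2.** At a resolved prefix $s'$, the number $(w-w^\star)^\top\phi(s',c)$ does not depend on $c$. Thus $\pi_w(\cdot\mid s')=\pi_{w^\star}(\cdot\mid s')$. Step 3 then ensures that $\pi_w(b^i\mid sc_i)=\pi_{w^\star}(b^i\mid sc_i)$ for $i=0,1$.

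In (4), the completion probabilities, the probability of the common prefix and the prompt constant all cancel. What remains is
$$
Y=\log\frac{\pi_{w^\star}(c_1\mid s)}{\pi_{w^\star}(c_0\mid s)}=z^\top w^\star.\qquad∎
$$

**Proof of Lemma C.3.** Let $\sigma_1=\sigma/(1+r)$ and $u\sim\mathcal N(0,\sigma_1^2I)$. At any prefix, Jensen's inequality gives
$$
\mathbb E\log\frac{\pi_{{\rm stu},\theta+u}(c\mid s)}{\pi_{{\rm stu},\theta}(c\mid s)}
=-\mathbb E\log\sum_b\pi_{{\rm stu},\theta}(b\mid s)e^{u^\top\phi_{\rm stu}(s,b)}\ge-\frac{\sigma_1^2}2.
$$
Hence $\mathbb E\log P_{\theta+u}(y)\ge\log P_\theta(y)-H\sigma_1^2/2$. Changing the Gaussian measure in $\nu$ and applying Jensen's inequality again gives
$$
\log\nu(y)\ge\mathbb E\log P_{\theta+u}(y)-{\rm KL}\bigl(\mathcal N(\theta,\sigma_1^2I)\,\|\,\mathcal N(0,\sigma^2I)\bigr).
$$
The Gaussian divergence equals
$$
\frac{\|\theta\|^2}{2\sigma^2}-\frac d2\left(1-\frac1{(1+r)^2}\right)+d\log(1+r).
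$$
By the choice of $\sigma$, its middle term is $-H\sigma_1^2/2$. Therefore
$$
\log\frac{P_\theta(y)}{\nu(y)}\le\frac{B^2}{2\sigma^2}+\Gamma=\frac{dr}{2(2+r)}+\Gamma\le\frac54\Gamma,
$$
where the last step uses $\log(1+r)\ge2r/(2+r)$. ∎

**Proof of Lemma C.4.** We have $\mathbb E_\nu f_\theta=C_{\widehat w}(\theta)-\lambda$. The derivative of $t\mapsto t(\log(t/Q)-1)$ is $\log(t/Q)$. The mean value theorem and Lemmas C.1 and C.3 therefore give, for $\theta,\theta'\in\Theta$,
$$
|f_\theta-f_{\theta'}|\le L\frac{|P_\theta-P_{\theta'}|}\nu\le LS\min\{1,2H\|\theta-\theta'\|\}.\tag{7}
$$
For the second entry of the minimum, we integrated $\|\nabla P_\theta(y)\|\le2HS\nu(y)$ along the segment from $\theta'$ to $\theta$.

For $a,b>0$,
$$
a\log\frac ab-a+b=\int_b^a\frac{a-t}t\,dt\ge\frac{(a-b)^2}{2\max\{a,b\}}.
$$
Also $(a-b)^2/\max\{a,b\}\le|a-b|$. Combining these two bounds with (7) and Lemma C.3 gives
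$$
\mathbb E_\nu(f_\theta-f_{\theta^\dagger})^2
\le L^2S\sum_y\frac{(P_\theta(y)-P_{\theta^\dagger}(y))^2}{\max\{P_\theta(y),P_{\theta^\dagger}(y)\}}
\le2L^2S\rho(\theta)^2.\tag{8}
$$

Put $u_0=d\log(3+4BHN)\ge1$, and take a $1/(2HN)$-net of $\Theta$ with at most $e^{u_0}$ points. Fix $t\ge0$ and let $u=u_0+t$. By a union bound, with probability at least $1-e^{-t}$, Lemma B.1(ii) holds for $X=f_{\theta^\dagger}-f_{\theta'}$ and $b=LS$ at every net point $\theta'$.

By (7), every $f_\theta$ is uniformly within $LS/N$ of some such $f_{\theta'}$. On this event, (8) shows that the empirical mean of $f_{\theta^\dagger}-f_\theta$ exceeds its expectation by at most
$$
\sqrt{\frac{2u}N}\left(L\sqrt{2S}\,\rho(\theta)+\frac{LS}N\right)+\frac{LSu}{3N}+\frac{2LS}N
\le2L\rho(\theta)\sqrt{\frac{Su}N}+\frac{4LSu}N.
$$
When Step 6 uses the exact sum, the deviation is zero.

Let $\xi$ be the least nonnegative number for which the inequality of the lemma holds for all $\theta$. We have shown that $\mathbb P(\xi>S(u_0+t)/N)\le e^{-t}$. Integrating gives $\mathbb E\xi\le S(u_0+1)/N\le\epsilon_N$. ∎

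**Proof of Lemma C.5.** By (2),
$$
\Delta(\theta)=C_{\widehat w}(\theta)-C_{\widehat w}(\theta^\dagger)
+\lambda\sum_y\bigl(P_\theta(y)-P_{\theta^\dagger}(y)\bigr)\log\frac{Q_{\widehat w}(y)}{Q^\star(y)}.
$$
The last term is at most $\lambda\eta\|P_\theta-P_{\theta^\dagger}\|_1\le2\lambda\eta\rho(\theta)$, by Pinsker's inequality. Since $\widehat C(\widehat\theta)\le\widehat C(\theta^\dagger)$, Lemma C.4 gives
$$
\Delta(\widehat\theta)\le2A\rho(\widehat\theta)+4L\xi.
$$
The first claim follows from $\rho\le1$.

Under (3), $\rho\le(\Delta/\alpha)^{1/(2p)}$. If $\Delta(\widehat\theta)>8L\xi$, then $\Delta(\widehat\theta)\le4A(\Delta(\widehat\theta)/\alpha)^{1/(2p)}$. Solving for $\Delta(\widehat\theta)$ proves the second claim. ∎

**Proof of Lemma C.6.** Put $v=w^\star-w$. At any prefix $s'$,
$$
\log\frac{\pi_{w^\star}(c\mid s')}{\pi_w(c\mid s')}
=v^\top\psi(s',c)-\log\mathbb E_{b\sim\pi_w(\cdot\mid s')}e^{v^\top\psi(s',b)}.
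$$
Every token in the two batches is generated at a narrow prefix. There $v^\top\psi$ ranges over an interval of length at most $\tau$. By Lemma B.1(i), the last logarithm lies in $[0,\tau^2/8]$.

At a narrow prefix we also have $\|\psi\|_{\Lambda^{-1}}\le\tau$, because $\psi$ is an average of feature differences. By the balancing rule, each token increases $\|g\|_{\Lambda^{-1}}^2$ by at most $\tau^2$. At the end of a batch, $|v^\top g|\le\tau\sqrt{kH}$.

The batch average of $\log\pi_{w^\star}(b\mid sc_i)-\log\pi_w(b\mid sc_i)$ is therefore within $\tau\sqrt{H/k}$ of the interval $[-H\tau^2/8,0]$. The common prefix and the prompt constant cancel as in Lemma C.2. With (5), this gives
$$
|\overline Y-z^\top w^\star|\le2\zeta+2\tau\sqrt{H/k}+\frac{H\tau^2}8
=3\zeta+\frac{25}2HD\zeta^2\le4\zeta.\qquad∎
$$

## Appendix E. Proofs in Section 5

All instances use the tokens $\pm1$ and the teacher parameter $w_{\rm tea}=0$.

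**Proof of Proposition 4.** Take $H=1$, $n=m=d=D$, $W=\Theta$ and a uniform reference. At $x_i$ and $\widetilde x_i$, let both feature maps send the token $a$ to $ae_i$. For $\omega\in\{0,1\}^{2D}$, set
$$
R(x_i,a)=R(\widetilde x_i,a)=\kappa\,\omega_{i,a},\qquad\kappa=\min\{1,2\lambda B/\sqrt D\}.
$$
Assumptions 1–3 hold with $w_i^\star=\kappa(\omega_{i,1}-\omega_{i,-1})/(2\lambda)$, $\theta^\dagger=w^\star$ and $\mu=2/D$. Moreover, $\Delta=\lambda\mathcal K$.

If $\omega$ and $\omega'$ differ in one bit, their oracle laws differ. By compactness, there is $c>0$ such that $\mathcal K_\omega+\mathcal K_{\omega'}\ge2c$ on $\Theta$ for all such pairs.

Draw $\omega$ uniformly. Rollouts carry no information about it, and the learner leaves some bit unqueried. Given the learner's observations and randomness, the law of $\omega$ is invariant under flipping the first such bit. Hence $\mathbb E\mathcal K_\omega(\widehat\theta)\ge c$ on average over $\omega$, and so for some $\omega$. ∎

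**A two-phase construction.** Both parts of Theorem 5 use $W=[-1,1]$, $\pi_{\rm pre}=\pi_1$ and $R\equiv0$. Then $w^\star=1$ and Assumption 1 holds. One source prompt with $\phi(s,a)=a$ gives $\mu=2$.

Split each target answer into $H_1\le H/10$ first-phase tokens and $H-H_1$ second-phase tokens.

- In the first phase, $\phi=0$. The student features are specified below.
- In the second phase, $\phi_{\rm stu}=0$ and $\phi(s,a)=ta$, where $t\in[0,1]$ depends on the prompt index $j$ and on $a_{1:H_1}$.

The second phase adds $(H-H_1)\log\cosh t$ to the student's KL divergence from $\pi_1$. Since $\log\cosh1>0.4$, we can realize, up to a common constant, any bonuses $U_j(a_{1:H_1})$ lying in a fixed interval of length $3.6$. That is,
$$
\frac{J(\theta)}{\lambda H_1}=\text{const}+\frac1m\sum_{j=1}^m\mathbb E_\theta U_j-\mathcal E(\theta).\tag{9}
$$
Here $\mathcal E(\theta)\in[0,\log2]$ is the KL divergence of the student's first-phase law from uniform, divided by $H_1$.

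Each value $U_j(a_{1:H_1})$ will depend on at most one hidden sign. A rollout therefore reveals at most one sign, even if the learner chooses the prompt and all the tokens.

We draw the signs independently. Let $\mathbb P_0$ be the law of the learner's transcript when all signs are fair. Let $\mathbb P$ be its law when the signs in a given set have mean $\beta$, with $|\beta|\le1/2$. Let $N'$ count the distinct revealed signs in that set. The chain rule gives
$$
{\rm KL}(\mathbb P_0\|\mathbb P)=-\tfrac12\log(1-\beta^2)\,\mathbb E_0N'\le\beta^2\,\mathbb E_0N'.\tag{10}
$$

**Proof of Theorem 5(a).** We build many nearly disjoint students, make them exactly tied, and hide a small advantage at one of them.

*Many nearly disjoint students.* Set
$$
d'=\min\{d,\lfloor\sqrt H/400\rfloor\},\qquad k=\lfloor H/(10d')\rfloor,\qquad H_1=kd'\in[H/20,H/10].
$$
Divide the first phase into $d'$ blocks of length $k$, with $\phi_{\rm stu}(s,a)=ae_i$ in block $i$. Let $\bar a\in\mathbb R^{d'}$ be the vector of block averages. Its mean is $\mathsf m(\theta)=(\tanh\theta_i)_{i\le d'}$. Put $\varrho=\sqrt{d'/k}\le\sqrt{20}\,d'/\sqrt H$. Chebyshev's inequality gives
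$$
\mathbb P_\theta(\|\bar a-\mathsf m(\theta)\|\ge4\varrho)\le1/16.\tag{11}
$$

The set $\mathsf m(\Theta)$ contains the ball of radius $1/2$, because $|\operatorname{artanh}u|\le2|u|$ for $|u|\le1/2$. Choose a maximal $16\varrho$-separated set $u_1,\dots,u_M$ in that ball. Comparing volumes gives
$$
M\ge(32\varrho)^{-d'}\ge\left(\frac{\sqrt H}{144d'}\right)^{d'}\ge e^{d'}.
$$
In particular, $M\ge3$.

We also have $\log M\ge\Gamma/800$. If $d'=d$, this follows from $\log(x/144)\ge\frac16\log(1+x)$ for $x\ge400$. If $d'<d$, it follows from $d'\ge\sqrt H/800$ and $\Gamma\le\sqrt H$.

Define the disjoint events $A_v=\{\|\bar a-u_v\|<4\varrho\}$, and let $p_v(\theta)=\mathbb P_\theta(A_v)$. Let $\Theta_v$ be the compact set of $\theta\in\Theta$ for which $u_v$ is a nearest center to $\mathsf m(\theta)$. These cells cover $\Theta$. On $\Theta_v$, every other center is at distance at least $8\varrho$ from $\mathsf m(\theta)$. Thus (11) gives
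$$
\sum_{v'\ne v}p_{v'}\le\frac1{16}\ \text{ on }\Theta_v,\qquad\max_{\Theta_v}p_v\ge\frac{15}{16}.\tag{12}
$$

*Exact ties.* For $b\in[0,2]^M$, put
$$
G_b(\theta)=\sum_vb_vp_v(\theta)-\mathcal E(\theta),\qquad g_v(b)=\max_{\Theta_v}G_b.
$$
Each $g_v$ is continuous. By (12), $g_v\le1/8$ when $b_v=0$, and $g_v\ge15/8-\log2>1$ when $b_v=2$. Lemma B.2 supplies $b$ with $g_v(b)=1$ for every $v$.

Hence $G_b\le1$ on $\Theta$, with equality at some $\theta_v$ in each cell. By (12), $1\le2p_v(\theta_v)+1/8$, so $p_v(\theta_v)\ge7/16$.

*Hiding the best cell.* Given signs $\omega_{j,v}$, let $U_j=b_v+\omega_{j,v}/2$ on $A_v$, and let $U_j=0$ outside these events. The bonuses lie in an interval of length $3$.

Put $\beta=\frac15\min\{1,\sqrt{M/N}\}$. Under hypothesis $v$, the signs $\omega_{1,v},\dots,\omega_{m,v}$ have mean $\beta$ and all others are fair. Let $\widehat v$ be the first index with $\widehat\theta\in\Theta_{\widehat v}$. At most $N$ signs are revealed in total. By (10), Pinsker's inequality and Jensen's inequality,
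$$
\frac1M\sum_v\mathbb P_v(\widehat v=v)\le\frac1M+\sqrt{\frac{\beta^2N}{2M}}<\frac12.
$$

First replace each average $\bar\omega_{v'}=m^{-1}\sum_j\omega_{j,v'}$ by its mean. Under hypothesis $v$, the objective (9) becomes $G_b+\beta p_v/2$ plus a constant. Its maximum exceeds its value on any other cell by at least
$$
\frac\beta2\left(\frac7{16}-\frac1{16}\right)=\frac{3\beta}{16}.
$$
The learner's expected gap in this objective, averaged over $v$, is therefore at least $3\beta/32$.

Restoring the actual averages changes every gap by at most $\max_{v'}|\bar\omega_{v'}-\mathbb E\bar\omega_{v'}|$. The expectation of this maximum is at most $\sqrt{M/m}$, which is below $\beta/64$ for large $m$. Some fixed sign array thus has
$$
\mathbb E\Delta(\widehat\theta)\ge\frac{5\beta}{64}\lambda H_1>\frac\beta{16}\lambda H_1
\ge\frac{\lambda H}{1600}\min\{1,\sqrt{M/N}\}.
$$

*Uniqueness.* Suppose $d'=d$, and add $\gamma^\top\bar a$ to every bonus. For each sign array, the maximum of (9), with its constant omitted, is convex in $\gamma$. Every maximizer $\theta$ gives a subgradient $\mathsf m(\theta)$. Convex functions are differentiable almost everywhere, and $\mathsf m$ is injective. Hence, for almost every $\gamma$, the maximizer is unique for all the finitely many sign arrays.

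Choose such a $\gamma$ with $\|\gamma\|_1\le\beta/128$. The bonuses remain realizable, a rollout still reveals at most one sign, and each normalized gap changes by at most $\beta/64$. The preceding argument then gives the bound $\beta\lambda H_1/16$. ∎

**Proof of Theorem 5(b).** We cancel the low-order terms of the objective and hide a small linear term.

*A flat objective.* Take $H_1=2p$ and $\phi_{\rm stu}(s,a)=a$ in the first phase. Write $u=\tanh\theta$. Then
$$
\mathcal E(\theta)=\sum_{i\ge1}\kappa_iu^{2i},\qquad\kappa_i=\frac1{2i(2i-1)},\qquad\sum_{i\ge1}\kappa_i=\log2.
$$
Given signs $\omega_1,\dots,\omega_m$, set
$$
U_j=\omega_ja_1+\sum_{i=1}^{p-1}\kappa_i\,a_1a_2\cdots a_{2i}.
$$
These bonuses are realizable because $|U_j|\le1+\log2<1.8$. The first-phase tokens are independent with mean $u$, so (9) becomes
$$
\frac{J(\theta)}{\lambda H_1}=\text{const}+\bar\omega u-F(u),\qquad
F(u)=\sum_{i\ge p}\kappa_iu^{2i},\qquad F''(u)=\frac{u^{2p-2}}{1-u^2}.
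$$

*Uniform growth.* Since $F$ is strictly convex, every sign array has a unique maximizer $u^\dagger\in[-\tanh1,\tanh1]$. First-order optimality and Taylor's formula give
$$
\frac{\Delta(\theta)}{\lambda H_1}\ge(u-u^\dagger)^2\int_0^1(1-t)\,|u^\dagger+t(u-u^\dagger)|^{2p-2}\,dt
\ge c_p'\,|u-u^\dagger|^{2p}.\tag{13}
$$
Here $c_p'=\inf_{x\in\mathbb R}\int_0^1(1-t)|x+t|^{2p-2}dt>0$.

The function $\mathcal K/H_1$ is the Bregman divergence of $\sum_{i\ge1}\kappa_iu^{2i}$. The second derivative of this series is $1/(1-u^2)\in[1,\cosh^21]$. Hence
$$
p\,(u-u^\dagger)^2\le\mathcal K(\theta)\le p\cosh^2(1)\,(u-u^\dagger)^2.\tag{14}
$$
Together, (13) and (14) give (3), with $\alpha/\lambda$ depending only on $p$.

*Testing.* Put $u_0=\frac14N^{-1/(4p-2)}$ and $\beta=F'(u_0)$. Then
$$
0<\beta\le\tfrac43u_0^{2p-1}\le\frac1{3\sqrt N}.
$$
Under hypothesis $\varsigma\in\{\pm1\}$, all signs have mean $\varsigma\beta$. As $m\to\infty$, we have $\bar\omega\to\varsigma F'(u_0)$ and hence $u^\dagger\to\varsigma u_0$ in probability. Fix $m$ so that $\varsigma u^\dagger\ge u_0/2$ with probability at least $7/8$ under each hypothesis.

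By (10), Pinsker's inequality and the triangle inequality, the two transcript laws are at total variation distance at most $\sqrt{2N}\beta<1/2$. For one choice of $\varsigma$, the event $\varsigma\tanh\widehat\theta\le0$ therefore has probability at least $1/4$.

Under that hypothesis, $|\tanh\widehat\theta-u^\dagger|\ge u_0/2$ with probability at least $1/8$. The same then holds for some fixed sign array. On that instance, (13) and (14) give
$$
\mathbb E\Delta(\widehat\theta)\ge\frac{\lambda H_1c_p'}8\left(\frac{u_0}2\right)^{2p},\qquad
\mathbb E\mathcal K(\widehat\theta)\ge\frac p8\left(\frac{u_0}2\right)^2.
$$
Substituting $u_0$ and taking $c_p$ small enough completes the proof. ∎
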